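# A Necessary and Sufficient Condition for Robust Asymptotic String Stability of Platoons with Macroscopic Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study platoons of identical vehicles, each driven by a fixed number of immediate predecessors and by the empirical distribution of all the vehicles ahead. The dynamics may be nonlinear and discontinuous. For this class we replace the sufficient small-gain condition of Mirabilio et al. by a necessary and sufficient one. The platoon is locally asymptotically string stable, uniformly in its length and robustly to small errors, if and only if two limit models have no small nonzero solution defined for all negative times. For globally Lipschitz dynamics the equivalence also holds without errors. For homogeneous dynamics it gives a global exponential estimate. For the two controllers of Mirabilio et al. we locate the robust stability threshold within a factor $\pi/\sqrt8\approx1.11$, and exactly in two special cases.

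## I. Introduction

String Stability requires small deviations to stay small however long the platoon is [2]. Mirabilio, Iovine, De Santis, Di Benedetto and Pola [1] obtain it with mesoscopic controllers, which use the means and variances of the errors of the vehicles ahead. Their main theorem assumes the Input-to-State Stability (ISS) estimate

$$|x_i(t)|\le\beta(|x_i(0)|,t)+\tilde\gamma\max_{j<i}\sup_{\tau\le t}|x_j(\tau)|,\qquad\tilde\gamma<1,\tag{1}$$

and concludes String Stability. If the isolated subsystems are exponentially stable and the interconnections are linearly bounded, it also gives convergence for each fixed length.

Gain conditions of this kind give length-independent estimates with disturbances [3], [4]. The mesoscopic design has been extended to disturbances [5] and to asynchronous sampling [6]. Other sufficient conditions for nonlinear strings and networks are found in [7]–[10]. We know of no earlier necessary and sufficient condition for nonlinear mesoscopic platoons. Estimate (1) is far from necessary, because it bounds a statistic of many vehicles by the worst of them.

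This paper gives such a condition. We consider identical vehicles coupled through finitely many immediate predecessors and through the empirical distribution of all predecessors. This class includes both controllers of [1]. The results are as follows.

1. Local Robust Asymptotic String Stability is equivalent to the absence of small nontrivial *waves*, which are bounded backward solutions of two limit models (Theorem 1). No gain bound, ISS property or exponential stability is assumed.
2. Within this class, the small-gain theorem follows with a stronger local conclusion (Corollary 1). For linear dynamics the condition is an exact eigenvalue test, which some platoons with arbitrarily large ISS gain pass (Corollary 2).
3. For the controllers of [1], an explicit number $\Gamma$ gives global exponential estimates when $\Gamma<1$. It rules out Robust String Stability when $\Gamma>\pi/\sqrt8$ (Theorem 2).
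4. If the sign factors are removed from those controllers, every peak-to-peak loop gain below $2.233$ is admissible. A static loop gain above $3.331$ destroys String Stability (Theorem 3).

Theorem 1 of [1] also allows arbitrary position-dependent interconnections, such as a running maximum. Our characterization does not cover those.

Several ideas have precedents. Deriving uniform estimates from the absence of bounded backward or entire solutions is familiar from attractor theory [11] and limit operators [12]. Our error model is the usual one for differential inclusions [13]. Particles driven by the empirical measure of their predecessors are studied in [14], and limits that retain a chain of equally distributed neighbours appear in [15]. Here the limit model must also keep the relative position along the string. The converse requires reproducing each of its solutions in a finite platoon, without continuous dependence on the data.

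Section II gives the model and Section III the limit models. Section IV contains the main theorem, which is applied in Sections V and VI. Section VII concludes.

**Notation.** $|\cdot|$ is the Euclidean norm and $\mathbb B_r$ the closed ball of radius $r$ about the origin. For a tuple of vectors, $\|x\|=\max_i|x_i|$. The set $\mathcal P_2$ of probability measures on $\mathbb R^n$ with finite second moment carries the Wasserstein distance $W_2$. On a fixed ball, $W_2$ convergence is weak convergence. Moreover,

$$W_2^2\Big(\frac1i\sum_{j<i}\delta_{x_j},\frac1i\sum_{j<i}\delta_{y_j}\Big)\le\frac1i\sum_{j<i}|x_j-y_j|^2.\tag{2}$$

We write $u^+=\max\{u,0\}$ and $\mathrm j=\sqrt{-1}$.

## II. Modeling and String Stability Definitions

### A. Platoon modeling

Let $x_i\in\mathbb R^n$, $i=0,\dots,N$, be the deviation from equilibrium of the $i$-th car-following pair, including its controller state. Set $x_i=0$ for $i<0$. Fix an integer $\ell\ge0$ and define

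$$X_i=(x_i,\dots,x_{i-\ell}),\qquad m_i=\frac1i\sum_{j=0}^{i-1}\delta_{x_j},\qquad m_0=\delta_0.$$

The closed loop is

$$\dot x_i\in F(X_i,m_i).\tag{3}$$

We use an inclusion because the macroscopic functions of [1] are discontinuous.

**Assumption 1.** The map $F$, defined on $(\mathbb R^n)^{\ell+1}\times\mathcal P_2$, has nonempty compact convex values and a closed graph. It is bounded on bounded sets, and $0\in F(0,\delta_0)$.

This assumption holds throughout. We call $F$ *Lipschitz* if it is single-valued and globally Lipschitz. We call it *homogeneous* if dilating $X$ and $m$ by any $c>0$ multiplies $F(X,m)$ by $c$.

An *$\eta$-solution* is a locally absolutely continuous $x=(x_0,\dots,x_N)$ with the following property. For each $i$ and almost every $t$, there are $X'$, $m'$ and $y\in F(X',m')$ such that

$$\|X'-X_i(t)\|\le\eta,\qquad W_2(m',m_i(t))\le\eta,\qquad|y-\dot x_i(t)|\le\eta.\tag{4}$$

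Thus $\eta$ bounds both measurement errors and disturbances. The $0$-solutions are the solutions of (3).

### B. String Stability definitions

All bounds are required at the nonnegative times where the solution is defined.

**Definition 1.** System (3) is *Robustly String Stable* if for every $\epsilon>0$ there is $\delta>0$ such that, for all $N$, every $\delta$-solution with $\|x(0)\|\le\delta$ satisfies $\|x(t)\|\le\epsilon$.

**Definition 2.** System (3) is *Robustly Asymptotically String Stable* (RASS) if it is Robustly String Stable and some $r>0$ has the following property. For every $\epsilon>0$ there are $T,\eta>0$ such that, for all $N$, every $\eta$-solution with $\|x(0)\|\le r$ satisfies $\|x(t)\|\le\epsilon$ for $t\ge T$.

Restricting Definition 1 to $0$-solutions gives *String Stability* as in [1]. Restricting both definitions gives *Uniform Asymptotic String Stability*. Unlike in [1], the convergence time is independent of $N$.

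## III. Analysis Tools

### A. Microscopic and macroscopic waves

Put

$$M=1+\sup\{|y|:y\in F(X,m),\ \|X\|\le3,\ W_2(m,\delta_0)\le3\}.$$

An $\eta$-solution with $\eta\le1$ has $M$-Lipschitz components as long as $\|x\|\le2$. Let $\mathcal Z$ be the set of $M$-Lipschitz maps $(-\infty,0]\to\mathbb B_1$. It is compact and metrizable under locally uniform convergence.

**Definition 3.** A *microscopic wave* is a sequence $(z_k)_{k\ge0}$ in $\mathcal Z$ such that

$$\dot z_k\in F(z_k,\dots,z_{k+\ell},\delta_0)\quad\text{a.e., for all }k.\tag{5}$$

Its *amplitude* is $R(t)=\sup_k|z_k(t)|$.

**Definition 4.** A *macroscopic wave* is a random element $(\xi,z_0,z_1,\dots)$ of $(0,1]\times\mathcal Z^{\mathbb N}$ with three properties:

- $\xi$ is uniformly distributed.
- $(\xi,z_1,z_2,\dots)$ has the same law as $(\xi,z_0,z_1,\dots)$.
- Almost surely, for almost every $t$,

$$\dot z_0(t)\in F\big(z_0(t),\dots,z_\ell(t),m(\xi,t)\big),\qquad m(s,t):=\operatorname{Law}(z_0(t)\mid\xi\le s).\tag{6}$$

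Its *amplitude* is $R(t)=\operatorname{ess\,sup}|z_0(t)|$.

The *size* of a wave of either kind is $\sup_tR(t)$. A wave of size zero is *trivial*. Shifting time, we may assume $R(0)>0$ for a nontrivial wave.

A microscopic wave involves too few vehicles to affect the statistics. In a macroscopic wave, $z_0$ is a randomly chosen vehicle, $\xi$ is its relative position and $z_k$ is its $k$-th predecessor. If $\ell=0$, only $(\xi,z_0)$ matters, since one can take $z_k=z_0$.

The map $m$ is continuous on $(0,1]\times(-\infty,0]$, because $\int f\,dm(s,t)=s^{-1}\mathbb E[f(z_0(t))1_{\xi\le s}]$. By shift invariance, (6) holds almost surely with $(z_k,\dots,z_{k+\ell})$ in place of $(z_0,\dots,z_\ell)$, for all $k$.

### B. From platoons to waves and back

The first two lemmas are standard convergence facts; compare [16] for the first.

**Lemma 1.** On a compact interval, let $M$-Lipschitz functions $y^k$ converge uniformly to $y$. Let $(X^k,m^k)$ converge pointwise to a continuous $(X,m)$. Suppose that $(X^k,m^k,\dot y^k)$ is almost everywhere within distance $\eta_k\to0$ of the graph of $F$. Then $\dot y\in F(X,m)$ almost everywhere.

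**Lemma 2.** Let $y_i^k\in\mathcal Z$ for $0\le i<N_k$, with $N_k\to\infty$. Suppose that $N_k^{-1}\sum_i\delta_{(i/N_k,y_i^k)}$ converges weakly to the law of $(\xi,z_0)$. If $i_k\le N_k$, $i_k/N_k\to s>0$ and $t_k\to t$, then

$$\frac1{i_k}\sum_{j<i_k}\delta_{y_j^k(t_k)}\to\operatorname{Law}(z_0(t)\mid\xi\le s)\quad\text{in }W_2.$$

*Proofs.* See Appendix A. ∎

The next two lemmas give the two directions of the main theorem.

**Lemma 3.** Let $r\in(0,1]$ and suppose that every wave of size at most $r$ is trivial. For every $\epsilon>0$ there are $T,\eta>0$ such that, for all $N$, every $\eta$-solution with $\|x\|\le r$ on $[-T,0]$ satisfies $\|x(0)\|\le\epsilon$.

*Proof.* See Appendix B. ∎

**Lemma 4.** Consider a wave of amplitude $R$, and let $0<\epsilon<R(0)$ and $T,\eta>0$. There are $N$, $T'\in(0,T]$ and an $\eta$-solution on $[0,T']$ with $\|x(0)\|\le R(-T)$ for which one of the following holds:

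- $\|x(T')\|=2$;
- $T'=T$ and $\|x(T)\|>\epsilon$.

*Proof.* See Appendix C. ∎

## IV. Mesoscopic String Stability

**Theorem 1.** Under Assumption 1, the following are equivalent:

- **(a)** System (3) is RASS.
- **(b)** For some $r\in(0,1]$, every microscopic or macroscopic wave of size at most $r$ is trivial.

Moreover:

1. If $F$ is Lipschitz, (a) and (b) are equivalent to Uniform Asymptotic String Stability.
2. If some nontrivial wave has $R(t)\to0$ as $t\to-\infty$, then (3) is not Robustly String Stable. If $F$ is also Lipschitz, then (3) is not String Stable.
3. If $F$ is homogeneous, (a) and (b) are equivalent to the existence of $C,c>0$ such that, for all $N$, all $\eta\ge0$ and all $\eta$-solutions,

$$\|x(t)\|\le Ce^{-ct}\|x(0)\|+C\eta.\tag{7}$$

*Proof.* **(b) implies (a).** Fix $\epsilon\in(0,r)$, take $T,\eta$ from Lemma 3, and let $\delta=\min\{\epsilon,\eta\}$. Consider a $\delta$-solution with $\|x(0)\|\le\delta$ and extend it as a constant to negative times. It remains a $\delta$-solution, because $(0,\delta_0,0)$ lies in the graph of $F$.

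If $\|x\|$ reached $r$ for the first time at $t^*$, Lemma 3 on $[t^*-T,t^*]$ would give $r\le\epsilon$. Hence $\|x\|<r$ at all times, and Lemma 3 then gives $\|x\|\le\epsilon$ at all times. This is Definition 1.

Let $r_0$ be the value of $\delta$ obtained for $r/2$. For any $\epsilon>0$, take $T,\eta$ from Lemma 3 with $\eta\le r_0$. Every $\eta$-solution with $\|x(0)\|\le r_0$ stays below $r$. It therefore satisfies $\|x(t)\|\le\epsilon$ for $t\ge T$.

**(a) implies (b).** Let $\delta$ correspond to $\epsilon=1$ in Definition 1. Choose $r\le\min\{1,\delta\}$ no larger than the radius in Definition 2. Suppose that a wave of size at most $r$ has $R(0)>0$.

Put $\epsilon=R(0)/2$ and take $T$ and $\eta\le\delta$ from Definition 2. The solution in Lemma 4 has $\|x(0)\|\le r$. Its first alternative contradicts Definition 1, and its second contradicts Definition 2.

**Statement 1.** RASS clearly implies Uniform Asymptotic String Stability. Conversely, let $\Lambda$ be a Lipschitz constant of $F$ for the maximum of the two distances. Compare an $\eta$-solution $x$ with the $0$-solution $x'$ having the same initial state. By (2) and Gronwall's inequality,

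$$\|x(t)-x'(t)\|\le(\Lambda+1)Te^{\Lambda T}\eta,\qquad t\le T,$$

independently of $N$.

Lemma 4 with small $\eta$ therefore gives a $0$-solution with $\|x'(0)\|\le R(-T)$ and either $\|x'(T')\|>1$ or $\|x'(T)\|>\epsilon/2$. The previous argument now proves (b), with $T$ taken as the convergence time for $\epsilon/2$.

**Statement 2.** Fix $\epsilon=R(0)/2>0$ and let $T\to\infty$ and $\eta\to0$ in Lemma 4. We obtain solutions with arbitrarily small initial states and errors whose norm exceeds $\epsilon$. If $F$ is Lipschitz, the $0$-solutions just constructed exceed $\epsilon/2$.

**Statement 3.** Estimate (7) implies (a). Under (a), choose $r_0,\eta_0,T>0$ such that every $\eta_0$-solution with $\|x(0)\|\le r_0$ satisfies $\|x(t)\|\le1$ and $\|x(T)\|\le r_0/2$.

For an arbitrary $\eta$-solution put $q_k=\max\{\|x(kT)\|/r_0,\ \eta/\eta_0\}$. By homogeneity, $x(kT+\cdot)/q$ is an $\eta_0$-solution starting within $r_0$ for each $q>q_k$. Hence

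$$\|x(t)\|\le q_k\quad(t\ge kT),\qquad q_{k+1}\le\max\{q_k/2,\ \eta/\eta_0\}.$$

Iteration gives (7). ∎

For systems of the form (3), the gain hypothesis of [1] is one way of verifying (b).

**Corollary 1.** Let $r>0$, $\beta\in\mathcal{KL}$, and $\gamma(R)<R$ for $0<R\le r$. Suppose that solutions of $\dot x\in F(x,y_1(t),\dots,y_\ell(t),m(t))$ satisfy

$$|x(t)|\le\beta(|x(0)|,t)+\gamma(R)$$

whenever $0<R\le r$ and the inputs are continuous, with $y_k(t)\in\mathbb B_R$ and $m(t)$ supported in $\mathbb B_R$. Then (3) is RASS.

*Proof.* Apply the estimate to the paths of a wave of size $R\in(0,r]$, and let the starting time tend to $-\infty$. This gives $R\le\gamma(R)$, a contradiction. ∎

For linear dynamics, (b) can be decided completely.

**Corollary 2.** Let $F(X_i,m)=\sum_{k=0}^\ell A_kx_{i-k}+H\int x\,dm$, and put $A(\zeta)=\sum_kA_k\zeta^k$. Then (3) is RASS if and only if both of the following hold, for complex $\zeta$ and $\lambda$:

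- $A(\zeta)$ is Hurwitz for all $|\zeta|\le1$;
- $A(1)+\lambda H$ is Hurwitz for all $|\lambda-\frac12|\le\frac12$.

*Proof.* See Appendix D. ∎

For example, $\dot x_i=-x_i-\kappa\int x\,dm_i$ satisfies (7) for every $\kappa\ge0$, although its ISS gain in (1) is $\kappa$.

## V. Mesoscopic Control Laws

### A. Closed loops and loop gains

Let $p_i$ be the spacing error and $v_i=\dot p_i$ the speed difference. Let $\mu_p,\mu_v$ be their means under $m_i$, and $\sigma_p,\sigma_v$ their standard deviations. These four quantities are $1$-Lipschitz in $W_2$. Both controllers of [1] give

$$\dot x_i=Ax_i+Bw_i,\tag{8}$$

$$w_i\in\kappa_p\operatorname{Sign}(\mu_p)\sigma_p+\kappa_v\operatorname{Sign}(\mu_v)\sigma_v.\tag{9}$$

Here $\operatorname{Sign}(0)=[-1,1]$. In the notation of [1], $\kappa_p=a\gamma_{\Delta p}\ge0$ and $\kappa_v=b\gamma_{\Delta v}\ge0$. All the other gains below are positive. The resulting $F$ is homogeneous and satisfies Assumption 1 with $\ell=0$. Let $G$ be the transfer function from $w$ to $p$.

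*Constant spacing.* The closed loop is

$$\dot p=v,\qquad\dot v=-(1+K_pK_v)p-(K_p+K_v)v-\rho,\qquad\dot\rho=-\lambda\rho+w.$$

Hence

$$G(\zeta)=\frac{-1}{(\zeta+\lambda)\big(\zeta^2+(K_p+K_v)\zeta+1+K_pK_v\big)}.$$

*Variable spacing.* The controller states obey $\dot\rho_1=-\lambda_1\rho_1+\rho_2$ and $\dot\rho_2=-\lambda_2\rho_2+w$. Put $e_1=p+\rho_1$ and $e_2=\dot e_1+K_pe_1$. The control law of [1] gives $\dot e_1=e_2-K_pe_1$ and $\dot e_2=-e_1-K_ve_2$. Hence

$$G(\zeta)=\frac{-1}{(\zeta+\lambda_1)(\zeta+\lambda_2)}.$$

In both cases $A$ is Hurwitz. Let $g$ be the impulse response of $G$. The transfer function from $w$ to $v$ is $G_1(\zeta)=\zeta G(\zeta)$, with impulse response $\dot g$. Define

$$\Gamma=\sup_Q\Big\{\kappa_p\|G(\mathrm j\,\cdot)\|_{L^2(Q)}+\kappa_v\|G_1(\mathrm j\,\cdot)\|_{L^2(Q)}\Big\},\qquad\Gamma_\infty=\kappa_p\|g\|_{L^1}+\kappa_v\|\dot g\|_{L^1},\tag{10}$$

where $Q$ ranges over probability measures on $\mathbb R$.

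The number $\Gamma_\infty$ is the loop gain obtained by bounding standard deviations by maxima, as in [1], and then using exact peak-to-peak gains. Always $\Gamma\le\Gamma_\infty$.

**Lemma 5.** For variable spacing, and for constant spacing with $K_p^2+K_v^2+\lambda^2\ge2$,

$$\Gamma=\max_{\omega\ge0}(\kappa_p+\kappa_v\omega)|G(\mathrm j\omega)|.$$

*Proof.* See Appendix E. ∎

### B. Signed macroscopic functions

**Theorem 2.** Consider (8) and (9) with either spacing policy.

1. If $\Gamma<1$, the global estimate (7) holds.
2. If $\Gamma>\pi/\sqrt8$, the platoon is not Robustly String Stable.
3. The platoon is RASS if and only if $\Gamma<1$ in each of these cases:
   - $\kappa_v=0$ and $|G(\mathrm j\omega)|\le|G(0)|$ for all $\omega$;
   - $\kappa_p=0$ and the spacing is variable.

*Proof.* See Appendix F. ∎

The bound $|G(\mathrm j\omega)|\le|G(0)|$ always holds for variable spacing. It holds for constant spacing when $K_p^2+K_v^2\ge2$. For variable spacing with $\lambda_1=\lambda_2=\lambda$, the condition $\Gamma<1$ reads

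$$\kappa_p+\kappa_v^2/4<\lambda^2.$$

The negative statements of Theorem 2 concern arbitrarily small errors. We do not claim them for the error-free discontinuous loop.

### C. Unsigned macroscopic functions

The waves in the proof of Theorem 2 have zero mean, so they exploit the sign factors. This suggests replacing (9) by

$$w_i=\kappa_p\sigma_p+\kappa_v\sigma_v.\tag{11}$$

The map $F$ is then Lipschitz and homogeneous. Define

$$Df(s)=f(s)-\frac1s\int_0^sf,\qquad c_*=\min_{u>0}\frac{\cosh^2u}{u}=2.2334\ldots$$

**Lemma 6.** Let $f:(0,1]\to\mathbb R$ be bounded and continuous. Let $\sigma(s)$ be its standard deviation under the uniform law on $(0,s]$. Then

$$s\sigma(s)^2=\int_0^s(Df)^2,\qquad\sup|D\sigma|\le c_*^{-1}\sup|Df|.$$

*Proof.* See Appendix G. ∎

**Theorem 3.** Consider (8) and (11) with either spacing policy, and let $\varphi=(1+\sqrt5)/2$.

1. If $\Gamma_\infty<c_*$, the global estimate (7) holds.
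2. If $\kappa_p|G(0)|>\varphi^{5/2}=3.3301\ldots$, the platoon is not String Stable, even without errors.

*Proof.* See Appendix H. ∎

For variable spacing with $\kappa_v=0$, we have $\Gamma=\Gamma_\infty=\kappa_p/(\lambda_1\lambda_2)$. The signed law is RASS exactly when this number is below $1$, and the unsigned law is RASS whenever it is below $c_*$. In this case, removing the sign more than doubles the admissible gain.

## VI. Numerical Comparison

The simulations of [1] use $K_p=1$, $K_v=2$ and $\lambda=\lambda_1=\lambda_2=1.5$. They use $(\kappa_p,\kappa_v)=(0.25,0.25)$ for constant spacing and $(0.5,0.1)$ for variable spacing.

Multiply both macroscopic gains by a factor $h$. Lemma 5 gives $\Gamma\approx0.07867h$ and $\Gamma\approx0.22711h$, respectively.

| Policy | Gain formula of [1], with its parameter $\Upsilon\to1$ | Estimate (7) holds | Not Robustly String Stable |
|---|---|---|---|
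| Constant spacing | $h<2.12$ | $h<12.7$ | $h>14.2$ |
| Variable spacing | $h<2.22$ | $h<4.40$ | $h>4.90$ |

Part of the increase comes from avoiding the Lyapunov bounds of [1]. The last column shows that no analysis can enlarge these robust ranges by more than 12%.

## VII. Conclusion

For identical vehicles with finite-range and macroscopic coupling, local Robust Asymptotic String Stability is equivalent to the absence of small nontrivial waves. The condition recovers the small-gain theorem for this class, applies to some platoons of arbitrarily large gain, and yields instability results. We have not determined the exact thresholds between $1$ and $\pi/\sqrt8$ in the remaining cases of Theorem 2, or between the two bounds of Theorem 3.

## References

[1] M. Mirabilio, A. Iovine, E. De Santis, M. D. Di Benedetto and G. Pola, "String stability of a vehicular platoon with the use of macroscopic information," *IEEE Trans. Intell. Transp. Syst.*, 2021; arXiv:2006.06422.

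[2] D. Swaroop and J. K. Hedrick, "String stability of interconnected systems," *IEEE Trans. Autom. Control*, 1996.

[3] B. Besselink and K. H. Johansson, "String stability and a delay-based spacing policy for vehicle platoons subject to disturbances," *IEEE Trans. Autom. Control*, 2017.

[4] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, 2018.

[5] M. Mirabilio, A. Iovine, E. De Santis, M. D. Di Benedetto and G. Pola, "Mesoscopic controller for string stability of platoons with disturbances," *IEEE Trans. Control Netw. Syst.*, 2022.

[6] M. Mattioni and A. Iovine, "Asynchronous sampled-data string stability for a platoon of heterogeneous vehicles via a mesoscopic approach," *IEEE Trans. Control Syst. Technol.*, 2024.

[7] A. Mironchenko, C. Kawan and J. Glück, "Nonlinear small-gain theorems for input-to-state stability of infinite interconnections," arXiv:2007.05705.

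[8] S. Xie, G. Russo and R. Middleton, "Scalability in nonlinear network systems affected by delays and disturbances," *IEEE Trans. Control Netw. Syst.*, 2021.

[9] G. F. Silva, A. Donaire, R. Middleton, A. McFadyen and J. Ford, "Scalable input-to-state stability of nonlinear interconnected systems," *IEEE Trans. Autom. Control*, 2025.

[10] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Sufficient conditions for string stability," arXiv:2511.08027.

[11] C. Conley, *Isolated Invariant Sets and the Morse Index*, AMS, 1978.

[12] V. Rabinovich, S. Roch and B. Silbermann, *Limit Operators and Their Applications in Operator Theory*, Birkhäuser, 2004.

[13] F. H. Clarke, Yu. S. Ledyaev and R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations*, 1998.

[14] K. Du, Y. Jiang and X. Li, "Sequential propagation of chaos," arXiv:2301.09913.

[15] N. Detering, J.-P. Fouque and T. Ichiba, "Directed chain stochastic differential equations," arXiv:1805.01962.

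[16] J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer, 1984.

[17] D. W. Boyd, "The spectrum of the Cesàro operator," *Acta Sci. Math. (Szeged)*, 1968.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* By Assumption 1, for each $q\in\mathbb R^n$ the function $\max\{q^Tu:u\in F(X,m)\}$ is upper semicontinuous in $(X,m)$. Let $h_q(t)$ be its value at $(X(t),m(t))$. Then $\limsup_kq^T\dot y^k(t)\le h_q(t)$ almost everywhere. Fatou's lemma gives

$$q^T(y(t')-y(t))\le\int_t^{t'}h_q,\qquad t<t'.$$

Since $h_q$ is upper semicontinuous, $q^T\dot y(t)\le h_q(t)$ for all $q$ at every interior point of differentiability. The values of $F$ are closed and convex, so $\dot y(t)\in F(X(t),m(t))$. ∎

*Lemma 2.* The variable $\xi$ is uniform. For bounded Lipschitz $f$,

$$\frac1{N_k}\sum_{j<i_k}f(y_j^k(t_k))=\frac1{N_k}\sum_{j<N_k}1_{j/N_k\le s}\,f(y_j^k(t))+o(1).$$

The function $(\xi,z_0)\mapsto1_{\xi\le s}f(z_0(t))$ is bounded and almost surely continuous. The right side therefore tends to $\mathbb E[1_{\xi\le s}f(z_0(t))]$. Dividing by $i_k/N_k$ gives weak convergence on $\mathbb B_1$, hence convergence in $W_2$. ∎

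### B. Proof of Lemma 3

Suppose that the claim fails for some $\epsilon$. For each $k$ there is then a $(1/k)$-solution $x^k$ on $[-k,0]$ with $\|x^k\|\le r$, and an index $N_k$ with $|x^k_{N_k}(0)|>\epsilon$. Discard the vehicles behind $N_k$. Extend the paths as constants to the left of $-k$, so that they belong to $\mathcal Z$. We pass to subsequences without relabeling.

*Case 1: $N_k$ is constant.* By compactness and Lemma 1, $x^k$ converges to a nonzero $0$-solution $x$ on $(-\infty,0]$. Let $i$ be the first index with $x_i\not\equiv0$. Then $m_i\equiv\delta_0$, so $(x_i,0,0,\dots)$ is a nontrivial microscopic wave of size at most $r$. This is a contradiction.

*Case 2: $N_k\to\infty$.* Let $J_k$ be uniform on $\{0,\dots,N_k-1\}$. The random elements

$$(J_k/N_k,\ x^k_{J_k},\ x^k_{J_k-1},\dots)$$

of the compact space $[0,1]\times\mathcal Z^{\mathbb N}$ converge in law to some $(\xi,z_0,z_1,\dots)$, with $\xi$ uniform.

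Shifting the sequence of paths changes the expectation of a continuous test function $f$ by at most $2\sup|f|/N_k$ plus its modulus of continuity at $1/N_k$. The limit is therefore shift invariant.

By Skorokhod's representation theorem we may assume almost sure convergence. Since $\xi>0$ almost surely, Lemma 2 gives $m^k_{J_k}(t)\to m(\xi,t)$ for all $t$. Lemma 1 then gives (6). The limit is thus a macroscopic wave of size at most $r$, so it is trivial and $m(1,t)=\delta_0$.

Lemma 2 now gives $m^k_{N_k-j}(t)\to\delta_0$ for every fixed $j\ge0$ and $t\le0$. By a diagonal argument, $x^k_{N_k-j}\to\tilde z_j$ in $\mathcal Z$ for every $j$. By Lemma 1, $(\tilde z_j)$ is a microscopic wave of size at most $r$. It has $|\tilde z_0(0)|\ge\epsilon$, a contradiction. ∎

### C. Proof of Lemma 4

Each vehicle will copy a path of the wave up to a release time, and follow (3) afterwards. The release times increase so slowly along the string that the copying vehicles see only small errors.

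*Step 1: construction.* Suppose that we are given $M$-Lipschitz paths $y_i:[0,T]\to\mathbb B_1$ and times $\tau_i\in[0,T]$. Define $x_0,x_1,\dots$ successively. Set $x_i=y_i$ on $[0,\tau_i]$. On $[\tau_i,T]$, let $x_i$ solve (3) with every state on the right side projected onto $\mathbb B_2$.

That right side is upper semicontinuous in $(t,x_i)$, is bounded by $M$, and has nonempty compact convex values. Such an inclusion has a solution on the whole interval [16, Ch. 2]. Consequently,

$$|x_j(t)-y_j(t)|\le2M(t-\tau_j)^+.\tag{12}$$

Let $T'$ be the first time at which $\|x\|=2$, or $T$ if there is none. The projections are inactive on $[0,T']$. It suffices to choose the data so that:

- $\|y(0)\|\le R(-T)$;
- (4) holds for almost every $t<\min\{\tau_i,T'\}$;
- some vehicle has $\tau_i=T$ and $|y_i(T)|>\epsilon$.

Choose $c>0$ and then an integer $L$ such that

$$2Mc(\ell+3)\le\frac\eta2,\qquad L\ge\ell+1+\frac Tc,\qquad\frac{2T^2}{L}\Big(\ell+1+\frac Tc\Big)\le5c^2.\tag{13}$$

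Use $N+1=KL$ vehicles, arranged in $K$ blocks. Write $i=b(i)L+q(i)$ with $0\le q(i)<L$. Block $b$ will receive a sequence $(z_k^b)_{k\ge0}$, and we set

$$y_{bL+q}(t)=z^b_{L-1-q}(t-T),\qquad Y_i=(y_i,\dots,y_{i-\ell}).$$

*Step 2: microscopic waves.* Drop initial terms of the wave so that $|z_0(0)|>\epsilon$. Give the first $K-1$ blocks the zero sequence and $\tau_i=T$. These vehicles solve (3) exactly. Give the last block the wave and

$$\tau_i=\min\{T,\ c(q(i)-\ell)^+\}.$$

In that block, $t<\min\{\tau_i,T'\}$ implies $q(i)>\ell$. Hence $\dot x_i\in F(Y_i,\delta_0)$ for almost every such $t$. By (12), $\|X_i-Y_i\|\le2Mc\ell$. Also $W_2(m_i,\delta_0)\le2/\sqrt{K-1}$.

Thus (4) holds for large $K$. The last vehicle has $\tau_N=T$ and $|y_N(T)|>\epsilon$, and clearly $\|y(0)\|\le R(-T)$.

*Step 3: sampling a macroscopic wave.* Choose $s_0>0$ with $\mathbb P(\xi>2s_0,\ |z_0(0)|>\epsilon)>0$, and put $\theta=s_0e^{-T/c}$. Take an infinite sequence of independent copies of the wave. Sort the first $K$ by increasing $\xi$ and call them $(\xi^b,z^b)$, $0\le b<K$. Almost surely:

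- every copy satisfies all the shifts of (6), and $|z_k^b(-T)|\le R(-T)$ for all $k$;
- $\max_b|\xi^b-b/K|\to0$, by the Glivenko–Cantelli theorem;
- $(KL)^{-1}\sum_b\sum_{k<L}\delta_{(\xi^b,z^b_k)}$ converges weakly to the law of $(\xi,z_0)$, by the strong law of large numbers and shift invariance;
- for all large $K$, some copy has $\xi^b>2s_0$ and $|z_0^b(0)|>\epsilon$.

Fix such a realization, and write $m_i^y=i^{-1}\sum_{j<i}\delta_{y_j}$. The second and third properties give the hypothesis of Lemma 2. For large $K$, it follows that

$$W_2\big(m_i^y(t),\,m(\xi^{b(i)},t-T)\big)\le\eta/2\qquad\text{whenever }i+1>\theta KL,\ t\in[0,T].\tag{14}$$

Indeed, a sequence of violations would have a subsequence with $i/(KL)\to s\ge\theta$ and $t\to t^*$. Both measures would then tend to $m(s,t^*-T)$.

We also take $K$ large enough that $i+1>\theta KL$ implies $i\ge L$.

*Step 4: release times.* Set

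$$\tau_i=\min\Big\{T,\ c(q(i)-\ell)^+,\ c\Big(\log\frac{i+1}{\theta KL}\Big)^+\Big\}.$$

Let $t<\tau_i$. Then $q(i)>\ell$ and $i+1>\theta KL$. For almost every such $t$,

$$\dot x_i(t)\in F\big(Y_i(t),m(\xi^{b(i)},t-T)\big).$$

Within a block, $\tau_{j+1}-\tau_j\le c$. Hence (12) gives $\|X_i(t)-Y_i(t)\|\le2Mc\ell\le\eta$.

Among the indices $j<i$, at most $(2i/L)(\ell+1+T/c)$ satisfy $c(q(j)-\ell)^+<T$. For these we use $\tau_i-\tau_j\le T$. For all the others, $\tau_i-\tau_j\le c\log\frac{i+1}{j+1}$. Furthermore,

$$\frac1i\sum_{j<i}\log^2\frac{i+1}{j+1}\le\frac{i+1}{i}\int_0^1\log^2u\,du\le4.$$

With (13), this gives

$$\frac1i\sum_{j<i}\big((\tau_i-\tau_j)^+\big)^2\le9c^2.$$

By (2) and (12), $W_2(m_i(t),m_i^y(t))\le6Mc\le\eta/2$. Together with (14), this proves (4).

Finally, take a block with $\xi^b>2s_0$ and $|z^b_0(0)|>\epsilon$. For large $K$, its last vehicle satisfies $(i+1)/(KL)\ge s_0$. It therefore has $\tau_i=T$ and $|y_i(T)|>\epsilon$. ∎

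### D. Proof of Corollary 2

*Necessity.* Suppose that $A(\zeta)u=\nu u$ with $u\ne0$, $|\zeta|\le1$ and $\operatorname{Re}\nu\ge0$. Multiply $u$ by a suitable small complex number. Then $z_k(t)=\operatorname{Re}(\zeta^ke^{\nu t}u)$ is a nontrivial microscopic wave, as small as desired. Taking $\zeta=1$ also covers $\lambda=0$.

Any other $\lambda$ in the disc equals $1/(1+\alpha)$ with $\operatorname{Re}\alpha\ge0$. If $(A(1)+\lambda H)u=\nu u$ with $\operatorname{Re}\nu\ge0$, then $z_k(t)=\operatorname{Re}(\xi^\alpha e^{\nu t}u)$ gives arbitrarily small nontrivial macroscopic waves in the same way.

*Sufficiency.* Let $U$ be a bounded operator on a Banach space, and let $P$ be a matrix polynomial that is Hurwitz on the spectrum of $U$. For $\operatorname{Re}\nu\ge0$, the polynomial $\det(\nu I-P(\cdot))$ has no zero on that spectrum. The spectral mapping theorem and the adjugate formula show that $\nu I-P(U)$ is invertible. Thus $e^{tP(U)}$ decays exponentially, and $\dot y=P(U)y$ has no nonzero bounded solution on $(-\infty,0]$.

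Apply this first to the shift on $\ell^\infty$, which has norm one. It shows that all microscopic waves are trivial.

For a macroscopic wave, put $y(t)=\mathbb E[z_0(t)\mid\xi]$. This is a Lipschitz curve in $L^\infty(0,1)^n$. By shift invariance and the integral form of (6),

$$\dot y=(A(1)+H\mathcal C)y,\qquad\mathcal Cf(s)=\frac1s\int_0^sf.$$

The spectrum of the Cesàro operator $\mathcal C$ lies in the disc $|\lambda-\frac12|\le\frac12$; compare [17]. Indeed, outside this disc $\operatorname{Re}(1/\lambda)<1$, and a bounded inverse is

$$(\lambda-\mathcal C)^{-1}f(s)=\lambda^{-1}f(s)+\lambda^{-2}\int_0^1u^{-1/\lambda}f(su)\,du.$$

Hence $y=0$, and every $m(s,t)$ has mean zero. Almost every sequence $(z_k)$ is then a microscopic wave, so it vanishes. Theorem 1 applies. ∎

### E. Proof of Lemma 5

Write $|G(\mathrm j\omega)|^{-2}=P(\omega^2)$. For variable spacing, $P(u)=(u+\lambda_1^2)(u+\lambda_2^2)$. For constant spacing,

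$$P(u)=(u+\lambda^2)\big(u^2+(K_p^2+K_v^2-2)u+(1+K_pK_v)^2\big).$$

Under the stated conditions, $P$ is convex on $[0,\infty)$.

Given $Q$, put $I=\int|G(\mathrm j\omega)|^2dQ$ and $dQ'=I^{-1}|G(\mathrm j\omega)|^2dQ$. Let $\bar\omega=(\int\omega^2dQ')^{1/2}$. Jensen's inequality gives $1/I=\int P(\omega^2)\,dQ'\ge P(\bar\omega^2)$. The expression in braces in (10) is therefore

$$(\kappa_p+\kappa_v\bar\omega)\sqrt I\le(\kappa_p+\kappa_v\bar\omega)|G(\mathrm j\bar\omega)|.$$

Point masses give the reverse inequality. ∎

### F. Proof of Theorem 2

Since $F(x,\delta_0)=\{Ax\}$ and $A$ is Hurwitz, all microscopic waves are trivial. For bounded $w$, the unique bounded solution of (8) on $(-\infty,0]$ is

$$z_0(t)=\int_0^\infty e^{A\tau}Bw(t-\tau)\,d\tau.\tag{15}$$

Its components are $p=g*w$ and $v=\dot g*w$.

*Statement 1.* Consider a macroscopic wave. The identity $Bw=\dot z_0-Az_0$ defines a bounded, jointly measurable input with

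$$|w(t)|\le\kappa_p\sigma_p(\xi,t)+\kappa_v\sigma_v(\xi,t).$$

For $\theta\in(0,1)$ and small $\nu>0$, define

$$\|f\|_*^2=\mathbb E\Big[\xi^{-\theta}\int_{-\infty}^0e^{2\nu t}f(t)^2dt\Big].$$

This is finite for bounded $f$. As in Hardy's inequality, we use

$$\sigma_p(s,t)^2\le s^{-1}\mathbb E[p(t)^21_{\xi\le s}],\qquad\int_\xi^1s^{-\theta-1}ds\le\xi^{-\theta}/\theta.$$

Fubini's theorem gives $\|\sigma_p\|_*\le\theta^{-1/2}\|p\|_*$, and likewise for $v$.

Suppose that $\|w\|_*>0$, and extend $w$ by zero to positive times. Let $\hat w$ be the Fourier transform of $e^{\nu t}w(t)$. Let $Q$ be the probability measure with density proportional to $\mathbb E[\xi^{-\theta}|\hat w(\omega)|^2]$. Causality and Plancherel's theorem give

$$\|p\|_*\le\|G(\mathrm j\cdot-\nu)\|_{L^2(Q)}\|w\|_*,\qquad\|v\|_*\le\|G_1(\mathrm j\cdot-\nu)\|_{L^2(Q)}\|w\|_*.$$

Both transfer functions are stable and strictly proper. Their values at $\mathrm j\omega-\nu$ therefore tend to those at $\mathrm j\omega$, uniformly in $\omega$, as $\nu\to0$. Hence

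$$1\le\theta^{-1/2}(\Gamma+o(1)).$$

This is false for $\theta>\Gamma^2$ and small $\nu$. So $w=0$, and the wave is trivial by (15). Theorem 1 gives (7).

*Statement 2.* Choose $Q$ for which the expression in (10) exceeds $\pi/\sqrt8$. Let $\omega$ have law $Q$, let $\phi$ be uniform on $[0,2\pi)$, and let $\xi,\omega,\phi$ be independent. Define $z_0$ by (15) with

$$w(t)=e^{\nu t}\operatorname{sign}\cos(\omega t+\phi),\qquad\nu>0.$$

Replacing $\phi$ by $\phi+\pi$ changes the sign of $z_0$. Thus $\mu_p=\mu_v=0$.

As a function of $\phi$, $p(t)$ has Fourier coefficients of orders $\pm1$ with modulus $\frac2\pi e^{\nu t}|G(\nu+\mathrm j\omega)|$. The same holds for $v$ with $G_1$. By Bessel's inequality,

$$\kappa_p\sigma_p+\kappa_v\sigma_v\ge\frac{\sqrt8}{\pi}e^{\nu t}\Big(\kappa_p\|G(\nu+\mathrm j\cdot)\|_{L^2(Q)}+\kappa_v\|G_1(\nu+\mathrm j\cdot)\|_{L^2(Q)}\Big).$$

For small $\nu$, the right side is at least $e^{\nu t}\ge|w(t)|$. Since both means vanish, (9) holds. A small multiple of $z_0$ is therefore a nontrivial macroscopic wave with $R(t)=O(e^{\nu t})$. Statement 2 of Theorem 1 applies.

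*Statement 3.* Sufficiency is Statement 1. Suppose that $\Gamma\ge1$, and let $\varsigma=\pm1$ be a fair random sign independent of $\xi$.

In the first case, $\Gamma=\kappa_p|G(0)|$. The input $w=\varsigma$ gives zero means and $\kappa_p\sigma_p=\Gamma\ge|w|$.

In the second case, $|G_1(\mathrm j\omega)|$ is maximal at $\omega_0=\sqrt{\lambda_1\lambda_2}$, where $G_1(\mathrm j\omega_0)=-1/(\lambda_1+\lambda_2)$. The input $w=\varsigma\cos\omega_0t$ gives zero means and $\kappa_v\sigma_v=\Gamma|w|\ge|w|$.

In both cases (9) holds. Scaling gives arbitrarily small nontrivial waves, so the platoon is not RASS. ∎

### G. Proof of Lemma 6

The function

$$V(s)=s\sigma(s)^2=\int_0^sf^2-\frac1s\Big(\int_0^sf\Big)^2$$

satisfies $V(0+)=0$ and $V'=(Df)^2$. This proves the identity, and also the inequality when $Df\equiv0$.

Otherwise, by scaling $s$ and $f$, it suffices to bound $|D\sigma(1)|$ when $|Df|\le1$. Put $q=V(1)\in[0,1]$. Since $0\le V'\le1$,

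$$(s-1+q)^+\le V(s)\le\min\{s,q\}.$$

If $q=1$, then $\sigma\equiv1$ and $D\sigma=0$. Assume $q<1$.

The upper bound on $V$ gives $\int_0^1\sigma\le2\sqrt q-q$. Hence $D\sigma(1)\ge q-\sqrt q\ge-\frac14\ge-c_*^{-1}$.

For the other side, write $q=\tanh^2u$ with $u\ge0$ and substitute $s=\cosh^2y/\cosh^2u$:

$$\int_0^1\sigma\ge\int_{1-q}^1\sqrt{1-\frac{1-q}{s}}\,ds=\frac1{\cosh^2u}\int_0^u2\sinh^2y\,dy=\tanh u-\frac u{\cosh^2u}.$$

Since $\sigma(1)=\tanh u$, we obtain $D\sigma(1)\le u/\cosh^2u\le c_*^{-1}$. ∎

### H. Proof of Theorem 3

*Statement 1.* Microscopic waves are trivial, as in Appendix F. In a macroscopic wave the input is $w(\xi,t)$, where

$$w(s,t)=\kappa_p\sigma_p(s,t)+\kappa_v\sigma_v(s,t)$$

is deterministic, bounded and continuous. By (15), $p$ and $v$ are also bounded continuous functions of $(\xi,t)$. The functions $\sigma_p(\cdot,t)$ and $\sigma_v(\cdot,t)$ are their running standard deviations, as in Lemma 6.

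Let $D$ act on the position variable, and put $S=\sup_{s,t}|Dw|<\infty$. The operator $D$ commutes with convolution in time, so

$$|Dp|\le\|g\|_{L^1}S,\qquad|Dv|\le\|\dot g\|_{L^1}S.$$

Lemma 6 gives $S\le c_*^{-1}\Gamma_\infty S$, hence $S=0$. Then $Dp=Dv=0$, and the identity in Lemma 6 gives $\sigma_p=\sigma_v=0$. So $w=0$ and the wave is trivial. Theorem 1 gives (7).

*Statement 2.* For $\alpha\ge0$, the standard deviation of $\xi^\alpha$ given $\xi\le s$ is $d(\alpha)s^\alpha$, where

$$d(\alpha)=\frac{\alpha}{(1+\alpha)\sqrt{1+2\alpha}}.$$

We have $d(0)=0$. Also $d(\varphi)=\varphi^{-5/2}$, because $1+\varphi=\varphi^2$ and $1+2\varphi=\varphi^3$.

Choose $\nu>0$ so small that $(\kappa_p+\kappa_v\nu)|G(\nu)|>\varphi^{5/2}$. By continuity, some $\alpha\in(0,\varphi)$ satisfies

$$(\kappa_p+\kappa_v\nu)\,|G(\nu)|\,d(\alpha)=1.$$

The input $w=\xi^\alpha e^{\nu t}$ gives $p=G(\nu)w$ and $v=\nu G(\nu)w$. Hence $\kappa_p\sigma_p+\kappa_v\sigma_v=w$. A small positive multiple of the corresponding solution (15) is a nontrivial macroscopic wave with $R(t)\to0$ as $t\to-\infty$. Since $F$ is Lipschitz, Statement 2 of Theorem 1 shows that the platoon is not String Stable. ∎
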